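\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\es}{\mathsf{e}}
\newcommand{\sw}{\mathrm{sw}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{The Optimal Bond Dimension of Tensor Sketches for Least Squares with Coordinate-wise Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sketch $S$ has the coordinate-wise guarantee if the minimizer $\widehat x$ of $\|SAx-Sb\|_2$ satisfies $\|\widehat x-x^\star\|_\infty\le\frac{\epsilon}{\sqrt d}\|Ax^\star-b\|_2\|A^\dagger\|$, where $x^\star\in\R^d$ is the least-squares solution. Song, Ye, Yin and Zhang claimed this guarantee with nearly linear in $d$ rows, both for ordinary fast sketches and for sketches of tensor products. Song and Zhang found a gap in that proof and recovered the ordinary case with a new transform. We show that the tensor case cannot be recovered, and we determine its true cost.

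The bond dimension of a sketch on $\R^n\otimes\R^n$ is the number of linear measurements of $x$ needed to compute $S(x\otimes y)$. Subspace embeddings exist with bond dimension $\widetilde O(\epsilon^{-2}d)$. We prove that, for $d^{-0.49}\le\epsilon\le1$ and large $n$, the optimal bond dimension for the coordinate-wise guarantee is
\[
\Theta\Big(\frac{d^{3/2}}{\epsilon\log d}\Big).
\]
The lower bound holds for every oblivious sketch, with any number of rows. It also bounds the number of multiplications in every arithmetic circuit that applies the sketch. The proof shows that the rows of a good sketch, viewed as matrices, must nearly anticommute, and then applies a sharp robust form of the Hurwitz--Radon theorem. The upper bound is attained by a new sketch built from a Clifford algebra. We also refute the TensorSRHT claim on Kronecker product designs, and we show that a different estimator avoids the barrier in a single pass.
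\end{abstract}

\section{Introduction}

In many least-squares problems, the columns of the design matrix are tensor products and are too long to write down. This happens for polynomial kernels, in Kronecker product regression and in tensor decomposition. Given $A\in\R^{n^2\times d}$ and $b\in\R^{n^2}$, sketch-and-solve~\cite{sar06} draws an oblivious matrix $S$ and replaces $x^\star:=\arg\min_x\|Ax-b\|_2$ by $\widehat x:=\arg\min_x\|SAx-Sb\|_2$. A tensor sketch makes this practical by computing $S(x\otimes y)$ without forming $x\otimes y$. Examples are TensorSketch~\cite{pp13}, TensorSRHT and the recursive sketch of Ahle et al.~\cite{akk20}, Khatri--Rao sketches (see~\cite{bm26}) and tensor train sketches (see~\cite{cdj26}). As oblivious subspace embeddings (OSEs), the best of them need only $\widetilde O(\epsilon^{-2}d)$ rows, almost as few as a Gaussian matrix.

An OSE bounds $\widehat x-x^\star$ in the $\ell_2$ norm. Price, Song and Woodruff~\cite{psw17} asked when this error is spread evenly, so that each coordinate is $\sqrt d$ times more accurate. Song, Ye, Yin and Zhang~\cite{syyz23} claimed that it is enough for $S$ to be both an OSE and an oblivious coordinate-wise embedding (OCE), meaning that it preserves the inner product of any fixed pair of vectors. They deduced nearly linear row counts for the subsampled randomized Hadamard transform (SRHT) and for TensorSRHT. Song and Zhang~\cite{sz26} showed that this implication is false, and they designed a fast transform that does achieve the guarantee with $O(\epsilon^{-2}d\log d)$ rows. Their transform reads all $n^2$ entries of $x\otimes y$, and their counterexample is a distribution made for the purpose. This leaves open whether a tensor sketch of nearly linear size can have the guarantee.

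In this work, we answer that question negatively and find the optimal size. The number of rows is the wrong measure, because a Gaussian matrix can always compress the output afterwards. What cannot be reduced afterwards is the amount of information that passes from one tensor factor to the other.

\begin{definition}[Bond dimension]
A matrix $S\in\R^{m\times n^2}$ has bond dimension at most $R$ if $S=S'(S_1\otimes I_n)$ for some $S_1\in\R^{R\times n}$ and $S'\in\R^{m\times Rn}$. A distribution has bond dimension at most $R$ if every matrix in its support does.
\end{definition}

TensorSketch, TensorSRHT and Khatri--Rao sketches with $m$ rows have bond dimension at most $m$. Multiplying on the left by any matrix does not increase it.

The obstruction is a bias. Suppose that $d-1$ columns of $A$ have the form $x_i\otimes y$ with a common $y$. Fitting them removes $d-1$ dimensions from the sketch space, and these dimensions are correlated with $y$. A vector $f\otimes y$ therefore loses more of its length than a vector $f\otimes y'$. For TensorSRHT, the difference is of order $d/R$. This exceeds the target $\epsilon/\sqrt d$ unless $R\gtrsim d^{3/2}/\epsilon$. A general sketch can cancel the bias if its rows, reshaped as matrices, anticommute. However, $R\times R$ matrices only accommodate about $\log R$ anticommuting directions~\cite{hur23,rad22}. We show that cancellation saves exactly this factor.

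\subsection{Main Result}

Throughout, $d\ge2$, $0<\epsilon\le1$ and $\gamma:=\epsilon/\sqrt d$. Sketches are real, $\|\cdot\|$ is the operator norm, and $c,C$ are positive universal constants that may change from line to line.

\begin{definition}[Coordinate-wise guarantee]\label{def:guarantee}
A distribution over $S\in\R^{m\times n^2}$ has the $(\epsilon,d)$ coordinate-wise guarantee if, for every fixed $b$ and every fixed $A$ of full column rank with at most $d$ columns, with probability at least $9/10$ the matrix $SA$ has full column rank and
\begin{equation}\label{eq:target}
\|\widehat x-x^\star\|_\infty\le\gamma\,\|Ax^\star-b\|_2\,\|A^\dagger\|.
\end{equation}
\end{definition}

\begin{theorem}[Main result]\label{thm:main}\leavevmode
\begin{itemize}
\item[(a)] Let $n\ge\epsilon^{-2}d+\epsilon^{-1}d^{3/2}$. Every distribution with the $(\epsilon,d)$ coordinate-wise guarantee, with any number of rows, has bond dimension
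\[
R\ge c\Big(\frac d{\epsilon^2}+\frac{d^{3/2}}{\epsilon\log d}\Big).
\]
This holds even if Eq.~\eqref{eq:target} is required for one coordinate only, and only when $b$ and all columns of $A$ are tensor products of two vectors.
\item[(b)] Let $\epsilon\ge d^{-0.49}$. For every $n$, the Clifford tensor sketch (Definition~\ref{def:clifford}) has the $(\epsilon,d)$ coordinate-wise guarantee, with $O(\epsilon^{-2}d\log d)$ rows and bond dimension $O(d^{3/2}/(\epsilon\log d))$.
\end{itemize}
\end{theorem}

Part~(a) needs a lower bound on $n$, since the bond dimension never exceeds $n$. The range in part~(b) covers nearly the whole regime $\epsilon\gtrsim d^{-1/2}\log d$ in which the second term of part~(a) dominates. The sketch in part~(b) uses dense Gaussian factors, and we do not optimize its running time.

The earlier general lower bound for Eq.~\eqref{eq:target} is $\Omega(\epsilon^{-2}d)$ rows~\cite{psw17}. The same paper has counterexamples for two specific methods, Count-Sketch and leverage score sampling. Biases of order $d/m$ are familiar for independent rows, in misspecified regression~\cite{ckr23} and in sketching~\cite{dldm21,ngdl26}. Theorem~\ref{thm:main}(a) assumes no independence, isotropy or embedding property, and the dependence between rows changes the answer by a factor of $\log d$.

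The following matrix inequality is the core of the lower bound.

\begin{lemma}[Core lemma]\label{lem:core}
For all real symmetric $N\times N$ matrices $K_1,\dots,K_m$,
\[
\sum_{i,j=1}^m\|K_iK_j+K_jK_i\|_F^2\ge\frac{c}{\log(2N)}\Big\|\sum_{i=1}^mK_i^2\Big\|_F^2.
\]
\end{lemma}

A family of $\log_2N$ anticommuting involutions shows that the logarithm is sharp. The closest earlier results that we know are the dimension bounds for approximately anticommuting observables of Slofstra~\cite{slo11} and of Ostrev and Vidick~\cite{ov16}. They concern involutions, and they do not give the sharp dependence on the error. Our $K_i$ come from an arbitrary sketch, so we can assume nothing about them.

\paragraph{Roadmap.}
Section~\ref{sec:prior} refutes the TensorSRHT claim of~\cite{syyz23}. Section~\ref{sec:clifford} defines the Clifford tensor sketch and proves Theorem~\ref{thm:main}(b). Section~\ref{sec:core} proves the core lemma, and Section~\ref{sec:lower} derives Theorem~\ref{thm:main}(a) from it. Section~\ref{sec:consequences} gives computational consequences and an estimator that avoids the barrier.

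\section{A Counterexample to Prior Work}\label{sec:prior}

TensorSRHT is the matrix $S=m^{-1/2}P(HD_1\otimes HD_2)$. Here $H$ is the $n\times n$ Sylvester Hadamard matrix, $D_1,D_2$ are independent Rademacher diagonals, and $P$ samples $m$ rows independently and uniformly. Theorem~B.1 of~\cite{syyz23} extends the claimed row count $\epsilon^{-2}d\operatorname{polylog}(n/\delta)$, for failure probability $\delta$, to this sketch and to designs $A_1\otimes A_2$. The hard instances for Theorem~\ref{thm:main}(a) are not Kronecker products, so we treat this claim separately.

\begin{proposition}[TensorSRHT fails on Kronecker designs]
Let $p\ge2$ be a power of two, $d:=p^2$ and $n:=2p$. There are $A_1,A_2\in\R^{n\times p}$ with orthonormal columns and a unit vector $b=b_1\otimes b_2$ such that $x^\star=0$ for $A=A_1\otimes A_2$ and, for every $m\ge Cd\log d$,
\[
\Pr\big[|\widehat x_1|\ge c\,d^{3/4}/m\big]\ge c\,d^{3/2}/m^2.
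\]
\end{proposition}

Take $\epsilon$ constant, $\delta=1/d$ and $m=d\operatorname{polylog}d$. Up to logarithmic factors, the error is at least $d^{-1/4}$ with probability at least $d^{-1/2}\gg\delta$. The claimed error is $O(d^{-1/2})$, so the claim itself is false.

\begin{proof}
Let $A_1$ have columns $e_1$ and $(e_{2l-1}+e_{2l})/\sqrt2$ for $2\le l\le p$. Put $A_2:=[e_1,\dots,e_p]$ and $b:=e_2\otimes e_1$. Let $\chi_1\equiv1,\chi_2,\dots,\chi_p$ be the characters of $\mathbb F_2^{\log_2p}$. Each sampled row has a uniform label $(s,\alpha,\beta)$ with $s=\pm1$. Its first Hadamard factor has entries $\chi_l(\alpha)$ and $s\chi_l(\alpha)$ in positions $2l-1$ and $2l$, and its second factor has entry $\chi_l(\beta)$ in position $l\le p$. The number $N_{s\alpha\beta}$ of rows with a given label has mean $\mu:=m/(2d)$. Let $\mathcal G$ be the event that all these numbers lie in $[\mu/2,2\mu]$, and fix $P$ in $\mathcal G$.

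Put $\tau_l:=(D_1)_{2l-1,2l-1}(D_1)_{2l,2l}$ and $I_s:=\{l\ge2:\tau_l=s\}$. Column $l\ge2$ of $A_1$ is seen only by rows with $s=\tau_l$. For $I\subseteq\{2,\dots,p\}$, define
\[
w_{s\beta}(I):=\min\Big\{\sum_\alpha N_{s\alpha\beta}f(\alpha)^2:\ f\in1+\operatorname{span}(\chi_l:l\in I)\Big\}\in[\mu p/2,2\mu p].
\]
A signed Hadamard transform in the second index of $x$ splits the sketched problem into one problem for each $\beta$. After the variables with $l\ge2$ are eliminated, that problem is $\min_t\sum_sw_{s\beta}(I_s)(t-s)^2$. Hence $\widehat x_1=\tau_1\bar t$, where $\bar t$ is the average over $\beta$ of
\[
t_\beta:=\frac{w_{+\beta}(I_+)-w_{-\beta}(I_-)}{w_{+\beta}(I_+)+w_{-\beta}(I_-)}.
\]

Fix $\beta$, write $w:=w_{+\beta}$, and let $\langle\cdot,\cdot\rangle_N$ be the inner product with weights $N_{+\alpha\beta}$. Then $\|f\|_N^2$ is within a factor two of $\mu p\sum_l\widehat f(l)^2$, where $\widehat f(l)$ is the coefficient of $\chi_l$. Let $f_I$ attain $w(I)$ and put $f_*:=f_{\{2,\dots,p\}}$. The function $f_*$ has mean one and is proportional to $1/N_{+\alpha\beta}$. Below, $l$ ranges over $\{2,\dots,p\}$. For $g:=f_I-f_*$, the normal equations give $\|g\|_N^2=\sum_{l\notin I}\widehat g(l)\langle f_I,\chi_l\rangle_N$. Therefore
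\[
\sum_{l\notin I}\big(w(I)-w(I\cup\{l\})\big)\ge\sum_{l\notin I}\frac{\langle f_I,\chi_l\rangle_N^2}{2\mu p}\ge\frac{\|g\|_N^2}4\ge\frac{\mu p}8\sum_{l\notin I}\widehat f_*(l)^2.
\]
The first step optimizes only the coefficient of $\chi_l$, the second is Cauchy--Schwarz, and the last uses $\widehat f_I(l)=0$ for $l\notin I$. For uniform $I$, the right side has mean $\frac{\mu p}{16}\Var_\alpha(f_*)\ge cp\Var_\alpha(N_{+\alpha\beta})/\mu$.

Changing $\tau_l$ from $-1$ to $1$ lowers $t_\beta$ by at least $c\,(w(I_+)-w(I_+\cup\{l\}))/(\mu p)$. Thus
\[
-\E_\tau\Big[t_\beta\sum_{l\ge2}\tau_l\Big]\ge c\Var_\alpha(N_{+\alpha\beta})/\mu^2.
\]
Over $P$, the variance on the right has mean $(1-1/p)\mu$. By a Chernoff bound, the complement of $\mathcal G$ contributes at most $4dm^2e^{-\mu/8}\le\mu/4$ to this mean. Averaging over $\beta$ and $P$ and applying Cauchy--Schwarz gives $\E[\mathbf 1_{\mathcal G}\,\bar t^2]\ge c/(\mu^2p)\ge c\,d^{3/2}/m^2$. The claim follows because $|\bar t|\le1$.
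\end{proof}

\section{The Clifford Tensor Sketch}\label{sec:clifford}

A Khatri--Rao sketch multiplies a random scalar measurement of $x$ by one of $y$. We replace this scalar multiplication by Clifford multiplication. Wacker, Ohana and Filippone~\cite{wof23} used complex multiplication in the same position, in order to reduce variance.

\begin{definition}[Clifford tensor sketch]\label{def:clifford}
For a large universal constant $C_0$, put
\[
s:=\lceil0.001\log_2d\rceil,\quad D:=2^s,\quad J:=\Big\lceil\frac{C_0d}{\gamma sD}\Big\rceil,\quad m:=\lceil C_0\gamma^{-2}\log(2d)\rceil.
\]
For $i\in[s]$, let
\[
\Gamma_i:=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(s-i)}.
\]
These $D\times D$ matrices are symmetric, square to $I$ and pairwise anticommute. Draw independent standard Gaussian matrices $G_j,G_j'\in\R^{D\times n}$ for $j\in[J]$, and define $S_0$ by
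\[
\big(S_0(x\otimes y)\big)_{(j,i)}:=(JsD)^{-1/2}\,(G_jx)^\top\Gamma_i\,(G_j'y).
\]
The sketch is $S:=G_0S_0$, where $G_0\in\R^{m\times Js}$ has independent $\mathcal N(0,1/m)$ entries.
\end{definition}

The sketch sees $x$ only through $G_1x,\dots,G_Jx$. Its bond dimension is therefore at most $JD=O(d/(\gamma\log d))$.

We identify $\R^{n^2}$ with $\R^{n\times n}$. Then $S_0^\top S_0=\frac1J\sum_jW_j$, where the $W_j$ are independent copies of
\[
W:=\frac1s\sum_{i=1}^sz_iz_i^\top,\qquad z_i:=D^{-1/2}\operatorname{vec}(G^\top\Gamma_iG').
\]
Each $\langle z_i,v\rangle$ is a Gaussian polynomial of degree two with second moment $\|v\|_2^2$. So $\E W=I$, and hypercontractivity~\cite{jan97} gives
\begin{equation}\label{eq:moments}
\|\langle z_i,v\rangle\|_{L^q}\le q\|v\|_2\qquad(q\ge2).
\end{equation}

\begin{claim}[Cancellation of the bias]\label{clm:wick}
Let $P$ be an orthogonal projector of rank at most $d$. Let $u,r$ be unit vectors with $Pu=u$ and $Pr=0$. Then
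\[
|\E[u^\top WPWr]|\le\frac{4d}{sD}+\frac{2\sqrt d}D.
\]
\end{claim}

\begin{proof}
Let $v$ be a unit vector in the range of $P$. By Wick's formula, $D^2\,\E[\langle z_i,u\rangle\langle z_i,v\rangle\langle z_j,v\rangle\langle z_j,r\rangle]$ is a sum of nine terms. Each term pairs up the four copies of $G$ and, separately, the four copies of $G'$. The three terms with equal pairings vanish, because $r$ is orthogonal to $u$ and $v$. Reading $u,v,r$ as matrices, the other six sum to
\[
\big(\tr(u^\top vv^\top r)+\tr(u^\top rv^\top v)\big)\big(\tr(\Gamma_i^2\Gamma_j^2)+\tr(\Gamma_i\Gamma_j\Gamma_i\Gamma_j)\big)+2\tr(u^\top vr^\top v)\tr(\Gamma_i^2\Gamma_j^2).
\]
The first bracket has absolute value at most $2$. The second equals $2D$ if $i=j$, and it vanishes otherwise by anticommutation. Now average over $i,j$ and sum over an orthonormal basis $v$ of the range of $P$. After division by $D^2$, the product of the brackets contributes at most $4d/(sD)$. The linear map $v\mapsto rv^\top u$ has Frobenius norm one, so $|\sum_v\tr(u^\top vr^\top v)|\le\sqrt d$. This bounds the last term.
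\end{proof}

We use the following normalization here and in Section~\ref{sec:consequences}. Let the columns of $U$ be an orthonormal basis of the range of $A$, and put $r:=b-Ax^\star$. We scale so that $\|r\|_2=1$. (If $r=0$, only the rank assertion is needed.) Every $x$ satisfies $x-x^\star=A^\dagger U\zeta$ with $\zeta:=U^\top A(x-x^\star)$. To prove Eq.~\eqref{eq:target} for $x$, it is thus enough to show that $|a^\top\zeta|\le\gamma$ for at most $d$ fixed unit vectors $a$, namely the normalized rows of $A^\dagger U$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $sD\le4d^{0.002}$ and $d^{-0.99}\le\gamma\le d^{-1/2}$, we have
\begin{equation}\label{eq:J}
d/J\le4\gamma d^{0.002}/C_0,\qquad d\le\tfrac14C_0d^{0.008}\gamma^{-2}\le J\le2C_0d^2.
\end{equation}
Put $F:=U^\top S_0^\top S_0U-I$ and $h:=U^\top S_0^\top S_0r$. If $\|F\|\le1/2$, the error of the problem sketched by $S_0$ is
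\[
\zeta=(I+F)^{-1}h=h-Fh+(I+F)^{-1}F^2h.
\]

\emph{The remainder.} Rudelson's theorem~\cite{rud99} states that independent copies $y_1,\dots,y_J$ of an isotropic vector $y$, of dimension at most $J$, satisfy
\[
\E\Big\|\frac1J\sum_jy_jy_j^\top-I\Big\|\le C\sqrt{\frac{\log J}J}\,\big(\E\|y\|_2^{\log J}\big)^{1/\log J}
\]
whenever the right side is below one. Apply it to $y=U^\top z_i$ for each $i$, and use Eq.~\eqref{eq:moments}. This gives $\E\|F\|\le C\sqrt{d/J}\log^{3/2}J$. Also $\E\|h\|_2^2\le Cd/J$ and $\E\|S_0r\|_2^2=1$. For large $C_0$, Markov's inequality and Eq.~\eqref{eq:J} show that, with probability $0.95$,
\[
\|F\|\le\tfrac12,\qquad\|S_0r\|_2\le C,\qquad\|(I+F)^{-1}F^2h\|_2\le C(d/J)^{3/2}\log^3J\le\gamma/4.
\]

\emph{The main terms.} Fix a unit vector $a$. Put $\phi_j:=U^\top(W_j-I)Ua$ and $\psi_j:=U^\top(W_j-I)r$, so that
\[
a^\top(h-Fh)=\frac1J\sum_ja^\top\psi_j-\frac1{J^2}\sum_{j\ne j'}\phi_j^\top\psi_{j'}-\frac1{J^2}\sum_j\phi_j^\top\psi_j.
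\]
The pairs $(\phi_j,\psi_j)$ are independent and centered. By Eq.~\eqref{eq:moments}, their inner products with fixed unit vectors have $L^4$ norm at most $C$. The three terms therefore have variances at most $C/J$, $Cd/J^2$ and $Cd^2/J^3$, each of which is at most $C/J$. The first two terms have mean zero. With $u:=Ua$ and $P:=UU^\top$, we have $\E[\phi_j^\top\psi_j]=\E[u^\top WPWr]$. By Claim~\ref{clm:wick}, the mean of the third term is at most $6\gamma/C_0$ in absolute value.

The whole expression is a Gaussian polynomial of degree at most eight. By hypercontractivity and Eq.~\eqref{eq:J}, except with probability $1/(100d)$,
\[
|a^\top(h-Fh)|\le6\gamma/C_0+C\log^4(2d)/\sqrt J\le\gamma/4.
\]

\emph{The final compression.} Condition on $S_0$, and argue as in the Gaussian case of~\cite{psw17}. The residual $r'$ of the problem sketched by $S_0$ is orthogonal to the columns of $X:=S_0U$, and $\|r'\|_2\le\|S_0r\|_2\le C$. Hence $G_0r'$ is independent of $G_0X$. With probability $0.99$, the least singular value of $G_0X$ is at least $1/2$. Applying $G_0$ changes $a^\top\zeta$ by $a^\top(G_0X)^\dagger G_0r'$. Given $G_0X$, this is a centered Gaussian of variance at most $C/m$. With probability $0.99$, its absolute value is at most $\gamma/2$ for all $d$ vectors $a$. The failure probabilities add up to less than $1/10$.
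\end{proof}

\section{Proof of the Core Lemma}\label{sec:core}

We run a random walk on products of the $K_i$. If the $K_i$ nearly anticommute, a fresh letter nearly commutes with even words and nearly anticommutes with odd words. We show that this makes the entropy of the walk grow at every step, although it can never exceed $2\log N$. Entropy increments are a classical tool for random walks on groups~\cite{kv83}. The spectral estimate in Claim~\ref{clm:parity} is the one behind Markov type~\cite{ball92}.

Both sides of the lemma are continuous. By appending $tI$ and letting $t\to0$, we may assume that some $K_i$ is a nonzero multiple of $I$. Put $\rho:=\sum_iK_i^2$ and $\sigma:=\rho^{1/2}$, and scale so that $\|\rho\|_F=1$. Let $\eta^2$ denote the left side of the lemma. We may assume that $\eta$ is below a small constant.

For two families of matrices with the same indices, write $X\approx Y$ if the sum of $\|X-Y\|_F^2$ over all indices is at most $C\eta^2$. If $j$ is a new index and $\sum_jZ_j^\top Z_j\preceq CI$, then $X\approx Y$ implies both $Z_jX\approx Z_jY$ and $XZ_j^\top\approx YZ_j^\top$. This applies to $Z_j=K_j\sigma^{-1}$, for which the sum equals $I$.

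\begin{claim}[Normalization]\label{clm:normalize}
There are symmetric matrices $V_i,L_i$ such that $\varrho:=(\sum_iV_i^2)^{1/2}$ is invertible, $\|\varrho\|_F=1$, $\sum_iL_i^2\preceq2I$, and
\[
L_i\varrho\approx V_i,\qquad L_iV_j+V_jL_i\approx0.
\]
\end{claim}

\begin{proof}
Work in a basis in which $\sigma$ is diagonal, with entries $\sigma_a$. Put $X_i:=\sum_j\sigma^{-1}K_j(K_iK_j+K_jK_i)$. The block row $(\sigma^{-1}K_j)_j$ has operator norm one, so $X_i\approx0$. Expanding gives $\rho K_i-K_i\rho=\sigma X_i-X_i^\top\sigma$. Dividing the $(a,b)$ entry by $\sigma_a+\sigma_b$, we get
\[
|(\sigma_a-\sigma_b)(K_i)_{ab}|\le|(X_i)_{ab}|+|(X_i)_{ba}|.
\]
Hence $\sigma K_i\approx K_i\sigma$.

Let $V_i:=\kappa(K_i\sigma+\sigma K_i)$, with $\kappa>0$ chosen so that $\sum_i\|V_i\|_F^2=1$. Since $\sum_i\|K_i\sigma\|_F^2=1$, we have $V_i\approx K_i\sigma\approx\sigma K_i$. One of the $V_i$ is a nonzero multiple of $\sigma$, so $\varrho$ is invertible. The Araki--Yamagami inequality~\cite{ay81} states that
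\[
\|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F.
\]
For the block columns $(V_i)_i$ and $(K_i\sigma)_i$, it gives $\varrho\approx\rho$.

We define $L_i$ by the standard Gaussian smoothing along the group $\sigma^{\mathbf it}$. With $u:=\log(\sigma_a/\sigma_b)$, put
\[
(L_i)_{ab}:=e^{-u^2/2}\frac{(K_i)_{ab}}{\sqrt{\sigma_a\sigma_b}}.
\]
This matrix is symmetric. For $t\sim\mathcal N(0,1)$, it equals $e^{1/8}\,\E_t[e^{\mathbf it/2}\sigma^{\mathbf it}K_i\sigma^{-1}\sigma^{-\mathbf it}]$. So the block column $(L_i)_i$ is $e^{1/8}$ times an average of isometries, and $\sum_iL_i^2\preceq2I$. Next,
\[
(L_i\rho-K_i\sigma)_{ab}=(e^{-u^2/2-u/2}-1)(K_i)_{ab}\sigma_b,\qquad(\sigma K_i-K_i\sigma)_{ab}=(e^u-1)(K_i)_{ab}\sigma_b.
\]
Since $|e^{-u^2/2-u/2}-1|\le C\min\{1,|u|\}\le C|e^u-1|$, we obtain $L_i\varrho\approx L_i\rho\approx K_i\sigma\approx V_i$. Finally,
\[
L_iV_j\approx L_i\sigma K_j=(L_i\rho)(\sigma^{-1}K_j)\approx K_iK_j.
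\]
Adding the transposed relation proves the last assertion.
\end{proof}

Put $B_j:=V_j\varrho^{-1}$, so that $\sum_jB_j^\top B_j=I$ and $B_j\varrho=\varrho B_j^\top$. For a word $w=(j_1,\dots,j_\ell)$, define
\[
W_w:=B_{j_1}\cdots B_{j_\ell}\,\varrho=\varrho\,B_{j_1}^\top\cdots B_{j_\ell}^\top.
\]
These two expressions show that
\begin{equation}\label{eq:stationary}
\sum_{|w|=\ell}W_w^\top W_w=\sum_{|w|=\ell}W_wW_w^\top=\varrho^2.
\end{equation}

\begin{claim}[Words remember their parity]\label{clm:parity}
For every $\ell\ge0$,
\[
g(\ell):=\sum_i\sum_{|w|=\ell}\|L_iW_w-(-1)^\ell W_wL_i\|_F^2\le C(\ell+1)\eta^2.
\]
\end{claim}

\begin{proof}
Claim~\ref{clm:normalize} gives $g(0),g(1)\le C\eta^2$. On symmetric matrices, define $\Psi(Y):=\sum_jB_j^\top YB_j$ and $\langle X,Y\rangle_\varrho:=\tr(X\varrho Y\varrho)$. The map $\Psi$ is self-adjoint, because $\langle X,\Psi Y\rangle_\varrho=\sum_j\tr(XV_jYV_j)$. It is positive and fixes $I$, so it contracts the operator norm and its eigenvalues lie in $[-1,1]$. By Eq.~\eqref{eq:stationary},
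\[
g(\ell)=2\sum_i\|L_i\varrho\|_F^2-2\sum_i\langle L_i,(-\Psi)^\ell L_i\rangle_\varrho.
\]
Since $1-t^\ell\le\ell(1-t)$ on $[-1,1]$, we conclude that $g(\ell)-g(0)\le\ell\,(g(1)-g(0))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
On $\R^{N\times N}$ with the Frobenius inner product, define the operator $\omega_\ell(X):=\sum_{|w|=\ell}\langle W_w,X\rangle W_w$. It is positive semidefinite and has trace one. The entropy $H_\ell$ of its eigenvalues lies in $[0,2\log N]$. We can therefore fix $0\le\ell<\lceil\log(2N)\rceil$ with $H_{\ell+1}-H_\ell\le2$.

Let $(X_a)$ and $(Y_b)$ be orthonormal eigenbases of $\omega_\ell$ and $\omega_{\ell+1}$, with eigenvalues $p_a$ and $q_b$. For every linear map $\mathcal L$, we have $\sum_ap_a\|\mathcal LX_a\|_F^2=\sum_{|w|=\ell}\|\mathcal LW_w\|_F^2$, and likewise at level $\ell+1$. It follows that
\[
\pi(a,b):=p_a\sum_i\langle Y_b,B_iX_a\rangle^2
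\]
is a probability distribution with marginals $p$ and $q$. Under $\pi$, the variable $\xi:=\log(q_b/p_a)$ satisfies
\begin{equation}\label{eq:xi}
\E\xi=H_\ell-H_{\ell+1}\ge-2,\qquad\E e^\xi\le\E[1/p_a]\le N^2.
\end{equation}

Define $\lambda_{iab}:=\langle Y_b,L_iX_a\rangle$ and $\nu_{iab}:=(-1)^\ell\langle Y_b,X_aL_i\rangle$. Since $L_i$ is symmetric, it can be moved onto $Y_b$ in both expressions. Summing over $i,a,b$, we get
\[
\sum p_a(\lambda-\nu)^2=g(\ell),\quad\sum q_b(\lambda+\nu)^2=g(\ell+1),\quad\sum p_a\nu^2\le2,\quad\sum q_b\lambda^2\le2.
\]
Now use $\lambda^2\le(\lambda-\nu)\lambda+\nu(\lambda+\nu)$, then Cauchy--Schwarz, then Claim~\ref{clm:parity}:
\[
\alpha:=\sum\sqrt{p_aq_b}\,\lambda^2\le\sqrt{2g(\ell)}+\sqrt{2g(\ell+1)}\le C\eta\sqrt{\log(2N)}.
\]
By Eq.~\eqref{eq:stationary} and Claim~\ref{clm:normalize},
\[
\sum p_a\langle Y_b,(B_i-L_i)X_a\rangle^2=\sum_i\|V_i-L_i\varrho\|_F^2\le C\eta^2.
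\]
When $\xi\ge v$, we have $p_a\le e^{-v/2}\sqrt{p_aq_b}$. Hence $\pi(\xi\ge v)\le2\alpha e^{-v/2}+C\eta^2$. We use this bound for $v\le2\log N$. For larger $v$, we use $\pi(\xi\ge v)\le N^2e^{-v}$, which follows from Eq.~\eqref{eq:xi}. Then
\[
-2\le\E\xi\le-4+\int_{-4}^\infty\pi(\xi\ge v)\,dv\le-3+C\eta\sqrt{\log(2N)}+C\eta^2\log(2N).
\]
This forces $\eta^2\log(2N)\ge c$.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

For a matrix $S\in\R^{m\times n^2}$, define $M_i\in\R^{n\times n}$ and $T_y\in\R^{m\times n}$ by
\[
(S(x\otimes y))_i=x^\top M_iy,\qquad T_yx=S(x\otimes y),
\]
and put $\Sigma_y:=T_yT_y^\top$. With $y$ standard Gaussian, the three \emph{marginals} of $S$ are
\[
\rho_0:=\E\Sigma_y=SS^\top,\qquad\rho_1:=\E T_y^\top T_y=\sum_iM_iM_i^\top,\qquad\rho_2:=\sum_iM_i^\top M_i.
\]
Each has trace $\|S\|_F^2$. We have $\|T_y\|_F^2=y^\top\rho_2y$, and bond dimension $R$ implies $\operatorname{rank}\rho_1\le R$. The swapped sketch $S^{\sw}(x\otimes y):=S(y\otimes x)$ transposes each $M_i$. It keeps $\rho_0$ and exchanges $\rho_1$ with $\rho_2$. For a parameter $\tau>0$ to be fixed below, define
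\[
\gap(S):=\log\det(I+\tau\rho_0)-\E\log\det(I+\tau\Sigma_y)\ge0.
\]

The proof has three stages. Stage~1 extracts one deterministic sketch that works on Gaussian instances. Stage~2 shows that its gap is small. Stage~3 turns a small gap into small anticommutators.

\subsection{Stage 1: The Hard Instance}

Restricting the sketch to coordinate subspaces preserves the hypotheses, so we assume that $n=\lceil\gamma^{-2}+d/\gamma\rceil$. For $1\le j\le d/2$, draw independent standard Gaussian vectors $x_1,\dots,x_{j-1},f,y,y'\in\R^n$ and put
\[
A:=[x_1\otimes y,\ \dots,\ x_{j-1}\otimes y,\ f\otimes(y+y')],\qquad b:=f\otimes(y-y').
\]
Let $k:=\max\{1,\lfloor c_1d\rfloor\}$ for a small universal constant $c_1$. We use four distributions of instances: those with $j=1$ and $j=k$, and the same two with the tensor factors exchanged. By averaging, some fixed $S$ of bond dimension at most $R$ succeeds with probability at least $0.6$ on each of the four. Scale it so that $\|S\|_F=1$.

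Let $\Pi$ be the projector onto the orthogonal complement of $T_yx_1,\dots,T_yx_{j-1}$, and put
\[
Z_j:=\|\Pi T_yf\|_2^2-\|\Pi T_{y'}f\|_2^2.
\]

\begin{lemma}\label{lem:instance}
There is a universal constant $C_1$, independent of $c_1$, such that the following hold with $\beta:=C_1\gamma$, both for $S$ and for $S^{\sw}$.
\begin{itemize}
\item[(a)] $\Pr[|Z_j|\le\beta]\ge1/2$ for $j\in\{1,k\}$.
\item[(b)] $\E\|\Sigma_y\|_F^2\le\beta^2$, and all three marginals have Frobenius norm at most $\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P$ be the projector onto the orthogonal complement of the first $j-1$ columns of $A$. Eliminating these columns gives
\[
\widehat x_j=\frac{Z_j}{\|\Pi T_{y+y'}f\|_2^2},\qquad x_j^\star=\frac{\|P(f\otimes y)\|_2^2-\|P(f\otimes y')\|_2^2}{\|P(f\otimes(y+y'))\|_2^2}.
\]
The first denominator has mean at most $2$. Let $f_0$ be the projection of $f$ onto the span of the $x_i$. The absolute value of the second numerator is at most
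\[
\|f\|_2^2\,\big|\|y\|_2^2-\|y'\|_2^2\big|+\|f_0\|_2^2\,(\|y\|_2^2+\|y'\|_2^2),
\]
which has mean at most $2n^{3/2}+2dn\le4\gamma n^2$. The second denominator is at least $\sigma_{\min}(A)^2$. Since $A^\top A$ is the entrywise product of two Gram matrices, the Schur product theorem gives
\[
\sigma_{\min}(A)\ge\sigma_{\min}([x_1,\dots,x_{j-1},f])\cdot\min\{\|y\|_2,\|y+y'\|_2\}.
\]
As $j\le n/2$, this is at least $cn$ with probability $0.98$. Finally, $\E\|b\|_2^2=2n^2$. By Markov's inequality, with probability $0.9$ we have $|x_j^\star|\le C\gamma$ and $\|b\|_2\|A^\dagger\|\le C$, and the first denominator is at most $C$. Together with Eq.~\eqref{eq:target}, this shows that $|Z_j|\le C\gamma$ with probability at least $1/2$.

The Carbery--Wright inequality~\cite{cw01} states that a nonzero Gaussian polynomial $Z$ of degree four satisfies $\Pr[|Z|\le t\|Z\|_{L^2}]\le Ct^{1/4}$. Hence $\E Z_1^2\le C\gamma^2$. Conditioning on $f$ shows that $\E Z_1^2=4\,\E\|\Sigma^{\sw}_f\|_F^2$, where $\Sigma^{\sw}$ is the matrix $\Sigma$ of $S^{\sw}$. The whole argument also applies with $S$ and $S^{\sw}$ exchanged. The bounds on the marginals follow from Jensen's inequality and $\|T_y^\top T_y\|_F=\|\Sigma_y\|_F$.
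\end{proof}

Since $\tr\rho_1=1$, part~(b) already gives
\begin{equation}\label{eq:easy}
R\ge\beta^{-2}\ge c\,\epsilon^{-2}d.
\end{equation}
This proves Theorem~\ref{thm:main}(a) when $d$ is bounded or $d\gamma<\log d$. From now on, $d$ is large and $d\gamma\ge\log d$. We choose $c_1$ so that $k\beta^2\le10^{-4}$.

\subsection{Stage 2: From Regression to Volumes}

Write $\es_k(\Sigma)$ for the $k$-th elementary symmetric polynomial of the eigenvalues of $\Sigma$. By G\aa rding's inequality~\cite{gar59}, $\log\es_k$ is concave on positive semidefinite matrices.

\begin{lemma}[Volume comparison]\label{lem:volume}
Let $\Sigma,\rho\succeq0$ have Frobenius norm at most $3\beta$, and let $\tr\Sigma\ge3/4$. Draw independent $v_1,\dots,v_{k-1}\sim\mathcal N(0,\Sigma)$. Let $\Pi$ project onto their orthogonal complement, and put $\psi:=\tr(\Pi(\rho-\Sigma))$. Then
\[
\Var\psi\le C\beta^2,\qquad\es_k(\rho)\le\es_k(\Sigma)\exp\big(2k|\E\psi|+Ck\beta\big).
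\]
\end{lemma}

\begin{proof}
Suppose that $P$ is fixed, with $0\preceq P\preceq I$ and $\tr(I-P)\le k$. Then $\|I-P\|_F\le\sqrt k$, so
\begin{equation}\label{eq:onevector}
\E[v_i^\top Pv_i]=\tr(P\Sigma)\ge\tfrac34-3\beta\sqrt k\ge\tfrac12,\qquad\Var(v_i^\top Pv_i)\le18\beta^2.
\end{equation}

Define $\Pi_i$ and $\psi_i$ like $\Pi$ and $\psi$, with $v_i$ omitted. Then
\[
\psi_i-\psi=\frac{v_i^\top\Pi_i(\rho-\Sigma)\Pi_iv_i}{v_i^\top\Pi_iv_i}.
\]
The numerator has second moment at most $3\|\rho-\Sigma\|_F^2\|\Sigma\|_F^2\le C\beta^4$. By Eq.~\eqref{eq:onevector}, the denominator is below $1/4$ with probability at most $C\beta^2$. The ratio never exceeds $6\beta$ in absolute value. Thus $\E(\psi_i-\psi)^2\le C\beta^4$, and the Efron--Stein inequality gives $\Var\psi\le Ck\beta^4\le C\beta^2$.

Let $V$ be the Gram determinant of $v_1,\dots,v_{k-1}$. It equals $v_i^\top\Pi_iv_i$ times the Gram determinant of the other vectors. Hence $\E[V\mid v_1,\dots,v_i]=a\cdot v_i^\top Pv_i$, where $a>0$ and $P$ depend only on $v_1,\dots,v_{i-1}$, and $P$ is a weighted average of projectors $\Pi_i$. By Eq.~\eqref{eq:onevector}, each step of this martingale multiplies the second moment by at most $1+72\beta^2$. Therefore $\Var V\le(\E V)^2$.

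For a fixed vector $w$, we have $V\cdot w^\top\Pi w=\|v_1\wedge\dots\wedge v_{k-1}\wedge w\|^2$. Expand this in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. The maximal minors of a standard Gaussian matrix with $k-1$ columns are uncorrelated and have second moment $(k-1)!$. So the expectation is $(k-1)!\sum_{|I|=k-1}\prod_{i\in I}\lambda_i\sum_{l\notin I}w_l^2$. In other words, $\E[V\Pi]=(k-1)!\,\nabla\es_k(\Sigma)$. Consequently,
\[
\log\frac{\es_k(\rho)}{\es_k(\Sigma)}\le\frac{\langle\nabla\es_k(\Sigma),\rho-\Sigma\rangle}{\es_k(\Sigma)}=\frac{k\,\E[V\psi]}{\E[V\tr(\Pi\Sigma)]}\le2k\big(|\E\psi|+\sqrt{\Var\psi}\big).
\]
The first step is concavity. The second uses Euler's identity $\langle\nabla\es_k(\Sigma),\Sigma\rangle=k\es_k(\Sigma)$. The last uses Eq.~\eqref{eq:onevector}, Cauchy--Schwarz and $\Var V\le(\E V)^2$.
\end{proof}

We now fix $\tau:=\es_{k-1}(\rho_0)/\es_k(\rho_0)$. It is well defined because $\operatorname{rank}\rho_0\ge\beta^{-2}>k$.

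\begin{lemma}[The gap is small]\label{lem:gap}
We have $k\le\tau\le2k$ and $\gap(S),\gap(S^{\sw})\le Cd\gamma$.
\end{lemma}

\begin{proof}
In terms of the eigenvalues $\lambda_i$ of $\rho_0$,
\[
k\es_k(\rho_0)=\sum_{|I|=k-1}\Big(\prod_{i\in I}\lambda_i\Big)\Big(1-\sum_{i\in I}\lambda_i\Big).
\]
Since $\sum_{i\in I}\lambda_i\le\beta\sqrt k\le1/2$, we get $k\le\tau\le2k$. The numbers $\tau^j\es_j(\rho_0)/\det(I+\tau\rho_0)$ form the law of a sum of independent Bernoulli variables, with mean at most $2k$. This law is log-concave and has equal values at $k-1$ and $k$, so $k$ is a mode. At least half of its mass lies below $4k$. Hence
\begin{equation}\label{eq:mode}
\tau^k\es_k(\rho_0)\ge\det(I+\tau\rho_0)/(8k).
\end{equation}

By symmetry, it suffices to treat $S$. Call $y$ \emph{good} if
\[
\Pr[|Z_k|\le\beta\mid y]\ge\tfrac14,\qquad\|\Sigma_y\|_F\le3\beta,\qquad\tr\Sigma_y\ge\tfrac34.
\]
By Lemma~\ref{lem:instance} and $\Var(y^\top\rho_2y)\le2\beta^2$, this has probability at least $\frac13-\frac19-32\beta^2\ge\frac15$.

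Fix a good $y$. Given $\Pi$, the mean of $Z_k$ is $-\psi$, where $\psi:=\tr(\Pi(\rho_0-\Sigma_y))$. The first term of $Z_k$ has conditional variance at most $18\beta^2$. Conditioning on $y'$ bounds that of the second term by $2\E\|\Sigma_{y'}\|_F^2+\Var_{y'}\|\Pi T_{y'}\|_F^2\le4\beta^2$. Here we used that $\|\Pi T_{y'}\|_F^2$ is a nonnegative quadratic form dominated by $y'^\top\rho_2y'$. With Lemma~\ref{lem:volume}, we get $\Var(Z_k\mid y)\le C\beta^2$. Chebyshev's inequality and the first condition on $y$ now give $|\E[\psi\mid y]|\le C\beta$. By Lemma~\ref{lem:volume} and Eq.~\eqref{eq:mode}, every good $y$ satisfies
\begin{equation}\label{eq:good}
\Phi(y):=\log\det(I+\tau\Sigma_y)\ge\log(\tau^k\es_k(\Sigma_y))\ge\log\det(I+\tau\rho_0)-Ck\beta-\log(8k).
\end{equation}

It remains to show that $\Phi$ is concentrated. With $B:=(I+\tau\Sigma_y)^{-1/2}$, its second derivative in direction $h$ is
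\[
2\tau\|BT_h\|_F^2-\tau^2\|B(T_yT_h^\top+T_hT_y^\top)B\|_F^2.
\]
Since $\|B\|\le1$ and $\|BT_y\|\le\tau^{-1/2}$, its absolute value is at most $4\tau h^\top\rho_2h$. Testing on an eigenbasis of the Hessian gives $\|\nabla^2\Phi\|_F\le4\tau\beta$. The function $\Phi$ is even, so $\E\nabla\Phi=0$. Two applications of the Gaussian Poincar\'e inequality yield
\[
\Var\Phi\le\E\|\nabla\Phi\|_2^2\le\E\|\nabla^2\Phi\|_F^2\le16\tau^2\beta^2.
\]
Since Eq.~\eqref{eq:good} holds with probability at least $1/5$, we conclude that $\gap(S)\le Ck\beta+\log(8k)\le Cd\gamma$.
\end{proof}

\subsection{Stage 3: From Volumes to Anticommutators}

The gap controls the variance of $\Sigma_y$ once the large eigenvalues of the marginals are removed. The value of $\tau$ stays fixed throughout.

\begin{lemma}[Truncation]\label{lem:truncate}
There are orthogonal projectors $Q_0,Q_1,Q_2$ such that $\widetilde S:=Q_0S(Q_1\otimes Q_2)$ satisfies $\|\widetilde S\|_F^2\ge1/2$ and $\gap(\widetilde S),\gap(\widetilde S^{\sw})\le Cd\gamma$, and all its marginals have operator norm at most $10/\tau$.
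\end{lemma}

\begin{proof}
Put $g:=\max\{\gap(S),\gap(S^{\sw})\}$. Let $Q_0$ be the spectral projector of $\rho_0$ on $[0,1/\tau]$, and put $S_0:=Q_0S$. Then $\|S_0\|_F^2\ge1-\tau\beta^2\ge3/4$. The gap equals twice the expected Kullback--Leibler divergence of $\mathcal N(0,I+\tau\Sigma_y)$ from $\mathcal N(0,I+\tau\rho_0)$. By data processing, $\gap(S_0),\gap(S_0^{\sw})\le g$.

In the rest of this proof, $T_y$, $\Sigma_y$ and $\rho_i$ refer to $S_0$. For $i=1,2$, let $Q_i$ be the spectral projector of $\rho_i$ on $[0,10/\tau]$, and let $\mu_i$ be the sum of the remaining eigenvalues. Put $S_1:=S_0(Q_1\otimes I)$. Write $\Sigma_y=\Sigma_y'+\Sigma_y''$ with $\Sigma_y':=T_yQ_1T_y^\top$, and let $\rho_0',\rho_0''$ be the means of the two parts. Then
\begin{align*}
\log\det(I+\tau\Sigma_y)&\le\log\det(I+\tau\Sigma_y')+\log\det(I+\tau\Sigma_y''),\\
\E\log\det(I+\tau\Sigma_y'')&\le\log\det\big(I+\tau(I-Q_1)\rho_1(I-Q_1)\big)\le\tau\mu_1/4,\\
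\log\det(I+\tau\rho_0)-\log\det(I+\tau\rho_0')&\ge\tau\tr\big((I+\tau\rho_0)^{-1}\rho_0''\big)\ge\tau\mu_1/2.
\end{align*}
The first line holds for any two positive semidefinite summands. The second uses $\det(I+XX^\top)=\det(I+X^\top X)$, Jensen's inequality, and $\log(1+t)\le t/4$ for $t\ge10$. The third uses concavity and $\tau\rho_0\preceq I$. Together they give
\[
\gap(S_1)+\tau\mu_1/4\le g.
\]
In particular $\tau\mu_1\le4g$, and by symmetry $\tau\mu_2\le4g$.

Passing from $S_1$ to $\widetilde S=S_1(I\otimes Q_2)$ cannot increase the first term of the gap. For the second term, average over $(I-Q_2)y$. The conditional mean of $\Sigma_y'$ is $\Sigma'_{Q_2y}$ plus a positive semidefinite matrix of trace at most $\mu_2$. By concavity,
\[
\E\log\det(I+\tau\Sigma'_y)\le\E\log\det(I+\tau\Sigma'_{Q_2y})+\tau\mu_2.
\]
So $\gap(\widetilde S)\le5g$, and the same holds for $\widetilde S^{\sw}$ by symmetry. Projecting one mode can only decrease the other two marginals, which gives the norm bounds. Finally, $\|\widetilde S\|_F^2\ge3/4-8g/\tau\ge3/4-C\gamma\ge1/2$ for large $d$.
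\end{proof}

\begin{lemma}[The gap controls the variance]\label{lem:variance}
If all marginals of a matrix $S$ have operator norm at most $10/\tau$, then $\tau^2\,\E\|\Sigma_y-\rho_0\|_F^2\le C\gap(S)$.
\end{lemma}

\begin{proof}
Put $B:=(I+\tau\rho_0)^{-1/2}$ and $Y:=\tau B(\Sigma_y-\rho_0)B$. Then $Y\succ-I$ and $\E Y=0$, so $\gap(S)=\E\tr(Y-\log(I+Y))$. For $t>-1$, we have $t-\log(1+t)\ge t^2/(4+2t)$. By Cauchy--Schwarz,
\[
(\E\tr Y^2)^2\le\gap(S)\cdot\E\tr(4Y^2+2Y^3).
\]
Also $\tau\|\Sigma_y-\rho_0\|_F\le11\|Y\|_F$. It is thus enough to prove $\E\tr Y^3\le C\,\E\tr Y^2$.

Since $Y\preceq\tau B\Sigma_yB$, we have $\tr Y^3\le\tau\|T_y^\top X\|_F^2$ with $X:=BY$. The entries of $X$ are polynomials of degree two in $y$, so $\sum_l\E\|\partial_lX\|_F^2\le2\E\|X\|_F^2$. With $u_l:=T_{e_l}^\top X$, write
\[
T_y^\top X=\sum_l(y_lu_l-\partial_lu_l)+\sum_lT_{e_l}^\top\partial_lX.
\]
By Gaussian integration by parts and $\sum_lT_{e_l}T_{e_l}^\top=\rho_0$, the first sum has second moment at most
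\[
\sum_l\E\|u_l\|_F^2+\sum_{l,l'}\E\|\partial_{l'}u_l\|_F^2\le3\|\rho_0\|\,\E\|X\|_F^2.
\]
Since $\sum_lT_{e_l}^\top T_{e_l}=\rho_1$, the second sum has second moment at most $2\|\rho_1\|\,\E\|X\|_F^2$. The claim follows from $\|X\|_F\le\|Y\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $M_i$, $\Sigma_y$ and $\rho_i$ now refer to $\widetilde S$, which has bond dimension at most $R$. Since $(\Sigma_y)_{ij}=y^\top M_i^\top M_jy$, we have
\[
\E\|\Sigma_y-\rho_0\|_F^2=\frac12\sum_{i,j}\|M_i^\top M_j+M_j^\top M_i\|_F^2.
\]
For $\widetilde S^{\sw}$, the same identity holds with each $M_i$ transposed. Define
\[
K_i:=\begin{bmatrix}0&M_i\\M_i^\top&0\end{bmatrix},\qquad\text{so that}\qquad K_iK_j=\begin{bmatrix}M_iM_j^\top&0\\0&M_i^\top M_j\end{bmatrix}.
\]
Then
\[
\frac1{4R}\le\|\rho_1\|_F^2\le\Big\|\sum_iK_i^2\Big\|_F^2\le C\log(4n)\sum_{i,j}\|K_iK_j+K_jK_i\|_F^2\le C\log(4n)\,\frac{d\gamma}{\tau^2}.
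\]
The first step uses $\tr\rho_1\ge1/2$ and $\operatorname{rank}\rho_1\le R$. The second holds because $\rho_1$ is a diagonal block of $\sum_iK_i^2$. The third is Lemma~\ref{lem:core}, and the last follows from Lemmas~\ref{lem:truncate} and~\ref{lem:variance}. We have $\tau\ge cd$, and $d\gamma\ge\log d$ implies $n\le3d^2$. Hence $R\ge c\,d/(\gamma\log d)$. Combining this with Eq.~\eqref{eq:easy} completes the proof.
\end{proof}

\section{Computational Consequences and a Different Estimator}\label{sec:consequences}

\subsection{The Cost of Applying the Sketch}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}(a), suppose that every map $(x,y)\mapsto S(x\otimes y)$ in the support is computed by an arithmetic circuit with at most $t$ nonscalar multiplications. Then $t=\Omega(d^{3/2}/(\epsilon\log d))$.
\end{corollary}

\begin{proof}
Such a bilinear map has tensor rank at most $2t$~\cite[Chapter~14]{bcs97}. It therefore depends on at most $2t$ linear forms in $x$.
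\end{proof}

For comparison, TensorSRHT is an OSE with $\widetilde O(\epsilon^{-2}d)$ nonscalar multiplications.

For tensors of higher order, the theorem applies even when every mode is small. Let $\epsilon$ and $q\ge4$ be constants. Consider a sketch of $(\R^d)^{\otimes q}$ that is evaluated by a binary tree of bilinear maps, as in~\cite{akk20}. Some node has two leaves as its children. It separates the modes into two groups, each of total dimension at least $d^2$, and its output length bounds the bond dimension between the groups. If the sketch has the coordinate-wise guarantee, this node must output $\Omega(d^{3/2}/\log d)$ numbers, although the input consists of only $O(d)$ numbers.

\subsection{OSE and OCE Suffice for a Different Estimator}

Theorem~\ref{thm:main}(a) concerns the estimator $(SA)^\dagger Sb$. We now show that the two properties used in~\cite{syyz23} are sufficient for another estimator. It is preconditioned stochastic gradient descent with a fresh sketch in every step. The idea is close to the iterative Hessian sketch~\cite{pw16} and to stochastic Neumann series~\cite{abh17}. The estimator reads only the sketches, which can all be formed in one pass.

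\begin{proposition}
Let $T:=\lceil\log_2(2/\gamma)\rceil$, and let $S_0,\dots,S_T$ be independent. Suppose that $S_0$ preserves all squared norms in any fixed $(d+1)$-dimensional subspace up to $1\pm0.1$, with probability $1-\delta$. Suppose also that, for each $t\ge1$ and all fixed $g,h$,
\[
\Pr\big[|g^\top(S_t^\top S_t-I)h|\le\tfrac\gamma8\|g\|_2\|h\|_2\big]\ge1-\delta.
\]
Define $x_0:=(S_0A)^\dagger S_0b$ and
\[
x_t:=x_{t-1}+\big((S_0A)^\top S_0A\big)^{-1}(S_tA)^\top(S_tb-S_tAx_{t-1}).
\]
Then $x_T$ satisfies Eq.~\eqref{eq:target} with probability at least $1-(2dT+1)\delta$.
\end{proposition}

\begin{proof}
Use the normalization of Section~\ref{sec:clifford}. Put $G:=U^\top S_0^\top S_0U$ and $\zeta_t:=U^\top A(x_t-x^\star)$. If $S_0$ embeds the span of $U$ and $r$, then $\|G^{-1}\|\le10/9$, $\|I-G^{-1}\|\le1/9$ and $\|\zeta_0\|_2\le1$. The iteration reads
\[
\zeta_t=(I-G^{-1})\zeta_{t-1}+G^{-1}\xi_t,\qquad\xi_t:=U^\top(S_t^\top S_t-I)(r-U\zeta_{t-1}).
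\]
Condition on $S_0,\dots,S_{t-1}$ and suppose that $\|\zeta_{t-1}\|_2\le1$. Any vector $v$ determined by these sketches satisfies $|v^\top\xi_t|\le\gamma\|v\|_2/4$ with probability $1-\delta$. We apply this first to the standard basis vectors. This gives $\|\xi_t\|_2\le1/4$, and hence $\|\zeta_t\|_2\le1$. We also apply it to $G^{-1}(I-G^{-1})^{T-t}a$, for each of the at most $d$ target directions $a$. If all these events occur, unrolling the iteration gives
\[
|a^\top\zeta_T|\le9^{-T}+\frac\gamma4\cdot\frac{10}9\sum_{j\ge0}9^{-j}\le\gamma.\qedhere
\]
\end{proof}

TensorSRHT has both properties with $\widetilde O(\epsilon^{-2}d)$ rows~\cite{akk20,syyz23}. A stack of $T+1$ copies thus has bond dimension $\widetilde O(\epsilon^{-2}d)$ and determines a coordinate-wise accurate solution. By Theorem~\ref{thm:main}, for constant $\epsilon$, sketch-and-solve needs a bond dimension larger by a factor of $\widetilde\Theta(\sqrt d)$, however the sketch is designed.

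\end{document}
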